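# Covering Two Oracles at Once in Binary Compound Decisions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A policymaker choosing among noisily measured units can be compared with two oracles. One knows the unit-level effects. The other knows only their distribution and acts on conditional means. This paper asks when a confidence set built for the first oracle is valid for the second. Suppose that units are independent, estimates are Gaussian with known variances, welfare is linear, and each unit receives one of two actions, subject to arbitrary constraints. I show that, conditional on the second oracle's decision, the estimated advantages of all rival decisions are jointly stochastically smaller than pure noise. Every confidence set for the true optimum that is monotone in these advantages therefore covers the second oracle's decision, in finite samples and for every effect distribution. When the dependence of effects on precision is unrestricted, its worst-case coverage is exactly the same for the two oracles. With three actions per unit, coverage can tend to zero. For confidence intervals the transfer fails at every level, but only slightly. The usual 95% interval contains the conditional mean with probability at least 94%, and I obtain the sharp exponent of the worst-case shortfall as the level tends to one.

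## 1 Introduction

Economists often use noisy estimates to decide which neighborhoods to recommend, which schools to promote, or which firms to audit. Reporting the uncertainty in such a decision requires a benchmark, and two are in use. The *fully informed oracle* knows each unit's effect. The *distributional oracle* knows the distribution from which effects are drawn, and acts on each effect's conditional mean given the data.

Consider the selection of high-mobility Seattle census tracts in Bergman et al. (2024). Mogstad et al. (2024) study the choice of the fully informed oracle and find that little can be said about it. Petrou-Zeniou (2026) studies the distributional oracle and classifies more than half of the tracts. He presents the two analyses as complementary, with the choice of method depending on which oracle the policymaker cares about.

This paper asks whether the two oracles need different methods. There is reason to expect that they do. The true optimum is fixed once we condition on the effects, whereas the distributional oracle chooses after seeing the same estimates that are used to test its choice. The hypothesis under test is thus selected by the data, through a rule that depends on an unknown prior.

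My main result is that this selection is harmless in binary problems with independent units, Gaussian estimates and linear welfare. Given the distributional oracle's choice, the data look at least as favorable to that choice as they would if all decisions were tied (theorem 3.1). Any confidence set that inverts monotone tests of optimality is therefore valid for both oracles. So is pairwise step-down selection of the top units (corollary 4.1). No smoothness, moment or support condition is placed on the effects.

A converse holds. If effects may depend on precision in any smooth way, every procedure that covers the distributional oracle also covers the fully informed one. For monotone procedures in binary problems, the two worst-case coverage probabilities are equal at every sample size (theorem 3.2). The distributional oracle becomes easier to cover only when the class of effect distributions is restricted.

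I then determine where the transfer stops. Among problems without redundant decisions, the conditional guarantee holds exactly for the binary ones (proposition 3.1). For the conditional means themselves, the interval $\hat\theta_i\pm c\sigma_i$ undercovers for some prior at every $c>0$. As $c\to\infty$, the worst-case relative excess in its error probability is $\exp\{-(1+o(1))\,c\sqrt{(2/3)\log c}\}$ (theorem 4.1).

The closest work is Petrou-Zeniou (2026), which builds on Ignatiadis and Wager (2022) and, like Chen (2024), lets effects depend on precision. Its guarantees are asymptotic and require a specified smoothness class. The guarantees here are finite-sample and require no such class, but the procedures do not pool information across units. Andrews and Chen (2025) develop the view of inference as certifying decisions. Casella and Berger (1987) relate one-sided $p$-values to posterior probabilities under symmetric priors, whereas I study decisions based on posterior means under arbitrary priors.

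The proofs borrow three ideas. Theorem 3.1 combines Tweedie's formula (Efron, 2011) with the Gaussian covariance argument of Pitt (1982). The converse adapts the resampling argument by which Barber (2020) shows that distribution-free confidence intervals for a regression function are prediction intervals. The finite-$c$ upper bound in theorem 4.1 is a Stein-method argument of the kind in Viens (2009). That method gives a relative excess of order $c^{-2}$, so the sharp exponent needs a different proof.

Section 2 gives the model. Section 3 compares the oracles, and section 4 treats specific procedures. Section 5 returns to Seattle, and section 6 concludes. Longer proofs are in the appendices.

## 2 Setup, Notation, and Examples

Units $i=1,\dots,n$ have known standard errors $\sigma_i>0$, and

$$
\hat\theta_i\mid\theta\ \overset{ind}{\sim}\ \mathcal N(\theta_i,\sigma_i^2),\qquad \theta_i\overset{ind}{\sim}G_i. \tag{1}
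$$

The $G_i$ are arbitrary distributions on $\mathbb R$. If the pairs $(\theta_i,\sigma_i)$ are iid from $G$, as in Petrou-Zeniou (2026), then (1) holds conditionally on $\sigma$ with $G_i=G(\cdot\mid\sigma_i)$.

Write $\varphi$ and $\Phi$ for the standard normal density and distribution function, and $\bar\Phi=1-\Phi$. Let $\Sigma=\operatorname{diag}(\sigma_i^2)$ and $Z\sim\mathcal N(0,\Sigma)$. The conditional mean of $\theta_i$ given $\hat\theta_i=t$ is

$$
\mu_i(t)=\frac{\int\theta\,\varphi((t-\theta)/\sigma_i)\,dG_i(\theta)}{\int\varphi((t-\theta)/\sigma_i)\,dG_i(\theta)}.
$$

It is finite for every $G_i$. It is also nondecreasing, since $\mu_i'(t)=\operatorname{Var}(\theta_i\mid\hat\theta_i=t)/\sigma_i^2$. Put $\mu(x)=(\mu_i(x_i))_{i\le n}$.

### The Two Oracles

A decision $\delta$ lies in a finite set $\mathcal D\subset\mathbb R^n$ and yields welfare $\delta\cdot\theta$. Known unit costs are absorbed into the effects and estimates. Fix an ordering of $\mathcal D$, and let $d(v)$ be the first maximizer of $\delta\cdot v$. The fully informed and distributional oracles choose

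$$
\delta^\circ=d(\theta),\qquad \delta^*=d(\mu(\hat\theta)).
$$

The problem is **binary** if each coordinate takes at most two values on $\mathcal D$.

**Example 2.1 (Selection).** Choosing $m$ of $n$ tracts is binary, with $\mathcal D=\{\delta\in\{0,1\}^n:\sum_i\delta_i=m\}$. Budget constraints and regional quotas change $\mathcal D$ but leave it binary.

**Example 2.2 (Auditing).** Auditing each firm whose effect exceeds its cost is binary, with $\mathcal D=\{0,1\}^n$.

**Example 2.3 (Grading).** Awarding a first and a second prize among $n\ge3$ units is not binary. Here $\mathcal D=\{2e_i+e_j:i\ne j\}$, where the $e_i$ are the coordinate vectors.

### Monotone Confidence Sets

The *estimated advantages* of the rivals of $\delta$ at data $x$ are

$$
A_\delta(x)=\big((a-\delta)\cdot x\big)_{a\in\mathcal D}.
$$

A function $\phi$ is *$\delta$-monotone* if $\phi(y)\ge\phi(x)$ whenever $A_\delta(y)\ge A_\delta(x)$ coordinatewise.

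A confidence set is a measurable map $(\hat\theta,\sigma)\mapsto\mathcal C\subseteq\mathcal D$. It is **monotone** if $x\mapsto\mathbb 1\{\delta\notin\mathcal C(x,\sigma)\}$ is $\delta$-monotone for each $\delta$ and $\sigma$. In words, a discarded decision stays discarded when all its rivals look better. The *sizes* of $\mathcal C$ are

$$
\alpha_\delta(\sigma)=P\big(\delta\notin\mathcal C(Z,\sigma)\big).
$$

If $\delta$ is optimal for $\theta$, then $A_\delta(\theta+Z)\le A_\delta(Z)$. For monotone $\mathcal C$, the size $\alpha_\delta(\sigma)$ is therefore the largest frequentist probability of discarding $\delta$ when it is optimal. A standard example keeps $\delta$ unless its largest studentized advantage exceeds the $1-\alpha$ quantile of that statistic under $Z$. All its sizes equal $\alpha$.

## 3 Equivalence of the Two Oracles

**Theorem 3.1.** *Let (1) hold, let $\mathcal D$ be binary, and let $P(\delta^*=\delta)>0$. For every bounded, measurable, $\delta$-monotone $\phi$,*

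$$
\mathbb E\big[\phi(\hat\theta)\mid\delta^*=\delta\big]\le\mathbb E\,\phi(Z). \tag{2}
$$

*In particular, every monotone confidence set satisfies $P(\delta^*\notin\mathcal C\mid\delta^*)\le\alpha_{\delta^*}(\sigma)$.*

The proof is in appendix A. For one unit the reason is simple. By Tweedie's formula, the likelihood ratio of $\hat\theta_1$ against pure noise has logarithmic derivative $\mu_1/\sigma_1^2$. It therefore decreases on the left half-line where the oracle declines to act. Both the tilt and the truncation to that half-line push $\hat\theta_1$ downward.

With many units, the region where the oracle chooses $\delta$ is generally curved. In a binary problem, however, moving the data in any direction $\Sigma(\delta-a)$ never leaves that region and never lowers the likelihood ratio. These are exactly the directions that the Gaussian covariance identity requires.

For the converse, return to the iid model. Fix a nondegenerate compact interval $\mathcal S\subset(0,\infty)$. Let $\mathcal G^\infty$ consist of all laws of $(\theta_i,\sigma_i)$ with a strictly positive $C^\infty$ density on $[-M,M]\times\mathcal S$ for some finite $M$. Each member satisfies the smoothness assumption of Petrou-Zeniou (2026), at every Hölder exponent, for suitable constants. The class merely leaves those constants unspecified.

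**Theorem 3.2.** *Fix $n$.*

*(i) For every finite $\mathcal D$ and every confidence set,*

$$
\inf_{G\in\mathcal G^\infty}P_G(\delta^*\in\mathcal C)\ \le\ \inf_{G\in\mathcal G^\infty}P_G(\delta^\circ\in\mathcal C). \tag{3}
$$

*Likewise, closed intervals that cover all the $\mu_i(\hat\theta_i)$ with probability at least $1-\alpha$ throughout $\mathcal G^\infty$ cover all the $\theta_i$ with probability at least $1-\alpha$ throughout $\mathcal G^\infty$.*

*(ii) If $\mathcal D$ is binary and $\mathcal C$ is monotone, then (3) is an equality. If all sizes equal $\alpha$, both sides equal $1-\alpha$.*

The proof is in appendix A.

### The Role of the Assumptions

Call a decision *redundant* if it is not the unique optimum for any $\theta$.

**Proposition 3.1.** *Suppose $\mathcal D$ has no redundant decision and is not binary. For every $\sigma$ and $\alpha\in(0,1)$, there are a monotone $\mathcal C$ with sizes at most $\alpha$, a decision $\delta$, and a sequence of models (1) along which $P(\delta\notin\mathcal C\mid\delta^*=\delta)\to1$.*

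The proof is in appendix A. The mechanism is that an intermediate action confines an estimate to a window, and the prior can place that window far in a tail. Coverage can also fail unconditionally.

**Example 3.1.** In example 2.3, let every $\sigma_i=1$. Discard $2e_i+e_j$ when $\hat\theta_j-\hat\theta_i>\sqrt2\,\Phi^{-1}(1-\alpha)$, that is, when the runner-up significantly outscores the winner. This confidence set is monotone with sizes $\alpha$.

Now let $\theta_1=1$, and let the other effects be iid uniform on $[-1,0]$. The distributional oracle gives first prize to unit 1 and second prize to the remaining unit with the largest estimate. That estimate diverges in probability as $n\to\infty$. Hence $P(\delta^*\in\mathcal C)\to0$, although $P(\delta^\circ\in\mathcal C)\ge1-\alpha$.

**Remark 3.1 (Independence).** Take $\mathcal D=\{0,1\}^2$ and $\sigma_1=\sigma_2=1$. Let $\theta_1=2$ with probability $\epsilon$ and $\theta_1=-2$ otherwise, and let $\theta_2=\theta_1+1$. Let the oracle condition on both estimates. Its choice $(0,1)$ confines $\hat\theta_1+\hat\theta_2$ to a window that moves to $+\infty$ as $\epsilon\to0$, while $\hat\theta_1-\hat\theta_2$ is independent of the sum. So (2) fails for $\phi(x)=\mathbb 1\{x_1>0\}$.

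**Remark 3.2 (Monotonicity).** Take $n=1$, $\sigma_1=1$ and $\mathcal D=\{0,1\}$. Discard $0$ on a set $E$ consisting of a short interval around $-1$ and a distant right half-line. Then $\alpha:=\max_{\theta\le0}P_\theta(E)$ is attained at some $\theta_-<0$, and $P_{\theta_+}(E)>\alpha$ for some $\theta_+>0$.

Put prior mass $\epsilon$ on $\theta_+$ and the rest on $\theta_-$. The oracle acts only when $\hat\theta_1$ exceeds a threshold of order $\log(1/\epsilon)$, which has probability $o(\epsilon)$. Its decision is thus discarded with probability $\alpha+\epsilon\{P_{\theta_+}(E)-\alpha\}-o(\epsilon)>\alpha$.

## 4 Methods

### 4.1 Selection and Testing

The following is the pairwise construction of Mogstad et al. (2024), based on Romano and Wolf (2005), with Gaussian critical values. Let $t_{jk}(x)=(x_j-x_k)/(\sigma_j^2+\sigma_k^2)^{1/2}$. For a set $I$ of ordered pairs, let $c(I)$ be the $1-\alpha$ quantile of $\max_{(j,k)\in I}t_{jk}(Z)$.

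**Algorithm 4.1 (Top $m$ of $n$).**

1. Start with $I$ equal to all ordered pairs of distinct units.
2. Remove from $I$ every pair with $t_{jk}(\hat\theta)>c(I)$, and declare $j$ above $k$ for each. Repeat until no pair is removed.
3. *Include* a unit if it is declared above at least $n-m$ others. *Exclude* it if at least $m$ others are declared above it.

**Corollary 4.1.** *Let (1) hold and $1\le m<n$. Conditional on $\delta^*$, with probability at least $1-\alpha$, the distributional oracle selects every included unit and no excluded unit.*

*Proof.* Condition on the oracle selecting the set $S$, and let $I_S=\{(j,k):j\notin S,\ k\in S\}$. A wrongly included unit must be declared above some member of $S$. A wrongly excluded unit must be declared below some nonmember. Either error therefore removes a pair in $I_S$.

In the first round where this happens, $I\supseteq I_S$, so $\max_{I_S}t_{jk}(\hat\theta)>c(I_S)$. For $(j,k)\in I_S$, the difference $x_j-x_k$ is the advantage of the rival that swaps $k$ for $j$. Theorem 3.1 thus bounds the conditional probability of this event by $\alpha$. ∎

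**Corollary 4.2.** *Let (1) hold and let $\delta_i^*=\mathbb 1\{\mu_i(\hat\theta_i)>0\}$. Conditional on $\delta^*$, the $p$-values $p_i=\bar\Phi(\hat\theta_i/\sigma_i)$ are independent, and $P(p_i\le u\mid\delta^*)\le u$ whenever $\delta_i^*=0$.*

*Proof.* This is example 2.2 with the lexicographic ordering. The conditioning event is a product set, which gives independence. If $\delta_i=0$, then $x_i$ is the advantage of the rival that also acts on unit $i$, so theorem 3.1 applies. ∎

Any guarantee that needs only these two properties carries over. For example, the Benjamini–Hochberg (1995) procedure at level $\alpha$ keeps below $\alpha$ the expected share of its discoveries on which the distributional oracle would not act.

### 4.2 Confidence Bands

Petrou-Zeniou (2026) covers the conditional means themselves. This amounts to allowing a continuum of actions, so theorem 3.1 does not apply. Define

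$$
p(c)=\sup_{G_i}P\big(|\hat\theta_i-\mu_i(\hat\theta_i)|>c\sigma_i\big).
$$

By scaling, $p(c)$ does not depend on $\sigma_i$. The corresponding error probability for $\theta_i$ is $2\bar\Phi(c)$.

**Theorem 4.1.** *For every $c>0$,*

$$
2\bar\Phi(c)<p(c)\le\frac{2\varphi(c)}{c\,\Phi(c)+\varphi(c)}. \tag{4}
$$

*As $c\to\infty$,*

$$
\frac{p(c)}{2\bar\Phi(c)}=1+\exp\Big\{-(1+o(1))\,c\sqrt{\tfrac23\log c}\Big\}. \tag{5}
$$

The proof is in appendix B. At $c=1.96$ the upper bound in (4) is below $0.06$.

**Corollary 4.3.** *Fix $\alpha\in(0,1)$, and let $c_n$ solve $(1-2\bar\Phi(c_n))^n=1-\alpha$. The infimum, over models (1), of the probability that the intervals $\hat\theta_i\pm c_n\sigma_i$ cover all the $\mu_i(\hat\theta_i)$ is*

$$
(1-p(c_n))^n=1-\alpha-\exp\Big\{-(1+o(1))\sqrt{\tfrac23\log n\,\log\log n}\Big\}.
$$

*Proof.* Independence gives the left side. For the right side, apply (5), using $c_n^2\sim2\log n$ and $2n\bar\Phi(c_n)\to-\log(1-\alpha)$. ∎

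**Remark 4.1 (Contrasts).** For any fixed $w\ne0$, the interval $w\cdot\hat\theta\pm c\,(w\cdot\Sigma w)^{1/2}$ misses $w\cdot\mu(\hat\theta)$ with probability at most $p(c)$. To see this, condition on $V=\hat\theta-\Sigma w\,(w\cdot\hat\theta)/(w\cdot\Sigma w)$. Given $\theta$, the vector $V$ is independent of $w\cdot\hat\theta$, so what remains is a one-unit model for the effect $w\cdot\theta$. This covers welfare gaps between prespecified decisions.

**Remark 4.2 (Dispersed effects).** Suppose each $G_i$ is an arbitrary distribution convolved with $\mathcal N(0,\tau^2)$. Then $\hat\theta_i-\mu_i=-\sigma_i^2f_i'/f_i$, where $f_i$ is a mixture of normals with variance $\sigma_i^2+\tau^2$. Theorem 4.1 and corollary 4.3 therefore hold over this class with $\sigma_i$ replaced by $\sigma_i^2/(\sigma_i^2+\tau^2)^{1/2}$ in the intervals.

## 5 Application: The Seattle Selection Problem

Among roughly 900 tracts, Petrou-Zeniou (2026) reports 80 confident inclusions and 399 confident exclusions. I do not reanalyze the data, but the results above bear on how to read such findings within the Gaussian model.

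First, pairwise selection sets designed for true mobility are already valid for the distributional oracle, by corollary 4.1. This holds whatever the relation between mobility and precision. Similarly, for $n=900$ and $\alpha=0.05$, the intervals of corollary 4.3 have $c_n\approx4.02$. By (4), they cover all the conditional means with probability at least $94.7\%$.

Second, changing the oracle does not by itself permit stronger conclusions. By theorem 3.2(i), a procedure that covers the distributional oracle at this sample size for all values of the smoothness constants also covers the fully informed oracle. Any further gain rests on restricting the effect distribution. This is consistent with the asymptotic theory of Petrou-Zeniou (2026), which holds the constants fixed as $n$ grows. It does mean that those constants belong among the reported assumptions of an application.

## 6 Conclusion

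In binary compound decisions with independent Gaussian estimates and linear welfare, a monotone confidence set for the true optimum also covers the distributional oracle's decision. When precision dependence is unrestricted, its worst-case coverage for the two oracles is identical. The transfer can fail completely with three actions, and it fails by a sharply quantified small amount for intervals. I have not treated estimated variances or welfare that is nonlinear in the effects.

## Appendix A: Proofs of Results from Section 3

I use the Gaussian covariance identity (see Houdré et al., 1998). If $\phi$ and $u$ are bounded $C^1$ functions with bounded gradients, and $Z'$ is an independent copy of $Z$, then

$$
\operatorname{Cov}(\phi(Z),u(Z))=\int_0^1\mathbb E\Big[\nabla\phi(Z)\cdot\Sigma\nabla u\big(\rho Z+\sqrt{1-\rho^2}\,Z'\big)\Big]d\rho. \tag{6}
$$

**Proof of theorem 3.1.** The density of $\hat\theta$ with respect to the law of $Z$ is

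$$
h(x)=\prod_i\int\exp\Big(\frac{x_i\theta}{\sigma_i^2}-\frac{\theta^2}{2\sigma_i^2}\Big)dG_i(\theta).
$$

It is smooth and positive, and $\Sigma\nabla\log h=\mu$. Let $S=\{x:d(\mu(x))=\delta\}$ and $u=h\mathbb 1_S$.

*Step 1: $u$ is nondecreasing in each direction $\Sigma(\delta-a)$, $a\in\mathcal D$.* Since $\mathcal D$ is binary,

$$
(\delta_i-a_i)(\delta_i-b_i)\ge0\qquad\text{for all }i\text{ and all }a,b\in\mathcal D.
$$

Put $x(t)=x+t\Sigma(\delta-a)$. Each $\mu_i$ is nondecreasing, so for every $b\in\mathcal D$ the function

$$
t\mapsto(\delta-b)\cdot\mu(x(t))=\sum_i(\delta_i-b_i)\,\mu_i\big(x_i+t\sigma_i^2(\delta_i-a_i)\big)
$$

is nondecreasing.

The set $S$ is defined by $(\delta-b)\cdot\mu>0$ for $b$ preceding $\delta$ and $(\delta-b)\cdot\mu\ge0$ for the other $b$. Hence $x\in S$ implies $x(t)\in S$ for all $t\ge0$. Along this ray,

$$
\frac{d}{dt}\log h(x(t))=(\delta-a)\cdot\mu(x(t))\ge0.
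$$

So $u(x(t))\ge u(x)$ for $x\in S$. For $x\notin S$ the same inequality holds because $u(x)=0$.

*Step 2: the covariance is nonpositive.* Let $K=\{k:(\delta-a)\cdot k\ge0\text{ for all }a\in\mathcal D\}$. For $k\in K$ we have $A_\delta(x+k)\le A_\delta(x)$, so $\phi$ is nonincreasing in direction $k$.

Convolve $\min(u,M)$ and $\phi$ with the $\mathcal N(0,\epsilon I)$ density, and call the results $\tilde u$ and $\tilde\phi$. They are smooth and bounded, have bounded gradients, and retain the monotonicity properties above. By step 1, $(\delta-a)\cdot\Sigma\nabla\tilde u(y)\ge0$ for all $a$ and $y$. That is, $\Sigma\nabla\tilde u(y)\in K$. Therefore

$$
\nabla\tilde\phi(x)\cdot\Sigma\nabla\tilde u(y)\le0\qquad\text{for all }x,y,
$$

and (6) gives $\operatorname{Cov}(\tilde\phi(Z),\tilde u(Z))\le0$.

Let $\epsilon\to0$, using bounded convergence almost everywhere. Then let $M\to\infty$, using $\mathbb Eu(Z)\le1$. This yields

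$$
\mathbb E[\phi(\hat\theta)\mathbb 1\{\delta^*=\delta\}]=\mathbb E[\phi(Z)u(Z)]\le\mathbb E\phi(Z)\,\mathbb Eu(Z)=\mathbb E\phi(Z)\,P(\delta^*=\delta),
$$

which is (2). For the last claim, take $\phi(x)=\mathbb 1\{\delta\notin\mathcal C(x,\sigma)\}$. ∎

**Proof of theorem 3.2.** *Part (i).* For $v\in\mathbb R^n$, let $\mathrm{err}(v)$ indicate that $d(v)\notin\mathcal C$ or, for the second claim, that some $v_i$ lies outside its interval. For fixed data, $\mathrm{err}$ is lower semicontinuous at each $v$ in the set $U$ where the maximizer of $\delta\cdot v$ is unique. The complement of $U$ is Lebesgue null. Let

$$
\bar e=\sup_{G'\in\mathcal G^\infty}\mathbb E_{G'}\,\mathrm{err}(\mu(\hat\theta)).
$$

Fix $G\in\mathcal G^\infty$, supported on $[-M,M]\times\mathcal S$. I show that $\mathbb E_G\,\mathrm{err}(\theta)\le\bar e$.

Split $\mathcal S$ into $N$ intervals $I_j$ of equal length. Draw $t_1,\dots,t_N$ independently, with $t_j$ distributed as $\theta_i$ given $\sigma_i\in I_j$. Set $r(s)=t_j$ for $s\in I_j$.

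Given $r$, choose smooth functions $r_\epsilon:\mathcal S\to[-M,M]$ that converge to $r$ away from the interval endpoints. Let $G_{r,\epsilon}$ have the same $\sigma$-marginal as $G$, with $\theta_i$ given $\sigma_i$ distributed as $\mathcal N(r_\epsilon(\sigma_i),\epsilon^2)$ conditioned on $[-M,M]$. Then $G_{r,\epsilon}\in\mathcal G^\infty$.

For almost every $\sigma_i$, this conditional law converges weakly to the point mass at $r(\sigma_i)$ as $\epsilon\to0$. Hence $\mu_i$ converges pointwise to $r(\sigma_i)$, and the conditional density of $\hat\theta_i$ converges pointwise to that of $\mathcal N(r(\sigma_i),\sigma_i^2)$. Fatou's lemma, followed by averaging over $r$, gives

$$
\mathbb E\big[\mathrm{err}(\theta)\mathbb 1\{\theta\in U\}\big]\le\bar e\qquad\text{in the model with }\theta_i=r(\sigma_i). \tag{7}
$$

With probability $1-O(1/N)$, the $\sigma_i$ fall in distinct intervals. The law of $(r(\sigma_i),\sigma_i)_{i\le n}$ is therefore within total variation $O(1/N)$ of $n$ iid draws from a law $G_N$. Here $G_N$ is obtained from $G$ by replacing the law of $\theta_i$ given $\sigma_i\in I_j$ with that of $t_j$, independently of the position of $\sigma_i$ in $I_j$.

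The density of $G_N$ converges uniformly to that of $G$, and $P_G(\theta\in U)=1$. Letting $N\to\infty$ in (7) proves (i).

*Part (ii).* Fix $G\in\mathcal G^\infty$. Theorem 3.1, applied conditionally on $\sigma$, gives

$$
P_G(\delta^*\notin\mathcal C)\le\mathbb E_G\,\alpha_{\delta^*}(\sigma). \tag{8}
$$

Let $H_\epsilon$ be the law of $(\epsilon\mu_i(\hat\theta_i),\sigma_i)$ under $G$, and use it as a new effect distribution. Since $d(\epsilon v)=d(v)$, the pair $(\delta^\circ,\sigma)$ has the same law under $H_\epsilon$ as $(\delta^*,\sigma)$ has under $G$.

Under $H_\epsilon$ we have $|\theta_i|\le\epsilon M$, so $\mathcal N(\theta,\Sigma)$ is within total variation $O(\epsilon)$ of $\mathcal N(0,\Sigma)$. Thus

$$
P_{H_\epsilon}(\delta^\circ\notin\mathcal C)\to\mathbb E_G\,\alpha_{\delta^*}(\sigma).
$$

Because $\mu_i'>0$ under $G$, the law $H_\epsilon$ has a density on a compact rectangle. It is therefore a total variation limit of members of $\mathcal G^\infty$. The probability $P_H(\delta^\circ\notin\mathcal C)$ is continuous in $H$ under total variation, so

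$$
\mathbb E_G\,\alpha_{\delta^*}(\sigma)\le\sup_{H\in\mathcal G^\infty}P_H(\delta^\circ\notin\mathcal C). \tag{9}
$$

Combining (8), (9) and part (i) shows that both worst-case error probabilities equal $\sup_G\mathbb E_G\,\alpha_{\delta^*}(\sigma)$. ∎

**Proof of proposition 3.1.** Say the first coordinate takes at least three values. Choose $\delta,a,a'\in\mathcal D$ with $a_1'<\delta_1<a_1$, and choose $v$ for which $\delta$ is the unique optimum. The set

$$
J=\{t:d(t,v_2,\dots,v_n)=\delta\}
$$

is an interval containing a neighborhood of $v_1$. It is bounded, because $a$ beats $\delta$ for large $t$ and $a'$ beats $\delta$ for very negative $t$.

Take $b>\sup_{t\in J}|t|$. Set $\theta_i=v_i$ for $i\ge2$. Let $\theta_1=b$ with probability $\epsilon$, and $\theta_1=-b$ otherwise. Then

$$
\mu_1(t)=b\tanh\big(b(t-t_\epsilon)/\sigma_1^2\big),\qquad t_\epsilon=\frac{\sigma_1^2}{2b}\log\frac{1-\epsilon}{\epsilon}.
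$$

The event $\delta^*=\delta$ says that $\hat\theta_1-t_\epsilon$ lies in a fixed bounded interval with nonempty interior. It is independent of the other estimates.

Let $\mathcal C$ discard only $\delta$, and do so when the one-sided level-$\alpha$ $z$-test finds $(a-\delta)\cdot\hat\theta$ significantly positive. This set is monotone. Since $t_\epsilon\to\infty$ and $a_1>\delta_1$, the conditional probability of discarding $\delta$ tends to one. ∎

## Appendix B: Proof of Theorem 4.1

Take one unit with $\sigma=1$ and prior $G$. Write $X=\hat\theta$, and let $f$ be its density. Put

$$
e(x)=x-\mu(x)=-f'(x)/f(x),\qquad\text{so that }e'=1-\mu'\le1.
$$

Reflecting $G$ exchanges the two tails of $e(X)$. It therefore suffices to bound $P(e(X)>c)$ from above for all priors, and from below for symmetric priors. Let $\lambda_c=\sqrt{(2/3)\log c}$.

### B.1 The upper bound in (4)

Let $q=\varphi(c)/c$ and $\psi(y)=q\,\Phi(y\wedge c)/\varphi(y\wedge c)$. This function is bounded, Lipschitz and nondecreasing. Moreover, $\psi'(y)-y\psi(y)$ equals $q$ for $y<c$ and is at most $-\Phi(c)$ for $y>c$.

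The function $e$ is real analytic and nonconstant, so $\{e=c\}$ is discrete. Off that set,

$$
(f\psi(e))'=f\{\psi'(e)e'-e\psi(e)\}\le f\{\psi'(e)-e\psi(e)\}.
$$

Integrate over $[-T,T]$ and let $T\to\infty$. Since $f$ vanishes at infinity,

$$
0\le qP(e(X)<c)-\Phi(c)P(e(X)>c).
$$

Hence $P(e(X)>c)\le q/(q+\Phi(c))$, as required.

### B.2 The lower bounds in (4) and (5)

Let $G$ put masses proportional to $1,\epsilon,\epsilon$ on $0,b,-b$. Then $\mu<b$ and

$$
\mu(x)\le\bar\mu(x):=\epsilon b\,\varphi(x-b)/\varphi(x)=\epsilon b\,e^{bx-b^2/2}.
$$

Write $m_0=\bar\mu(c)$, and suppose that

$$
e^{2bm_0}<2,\qquad 2m_0<y,\qquad\bar\mu(c+y)\le y. \tag{10}
$$

Then $\bar\mu(c+2m_0)<2m_0$. By convexity, $\bar\mu(x)<x-c$ on $[c+2m_0,c+y)$, so $e>c$ there. If $y=b$, then $e>c$ on $[c+b,\infty)$ as well.

Put $\bar y=\infty$ if $y=b$, and $\bar y=y$ otherwise. Count only the mass that the atoms at $0$ and $b$ send to $[c+2m_0,c+\bar y)$. Using $\bar\Phi(c+2m_0)\ge\bar\Phi(c)-2m_0\varphi(c)$ and $m_0\varphi(c)=\epsilon b\varphi(b-c)$, we get

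$$
(1+2\epsilon)\{P(e(X)>c)-\bar\Phi(c)\}\ge\epsilon\Delta-\bar\Phi(c+\bar y), \tag{11}
$$

where

$$
\Delta=\Phi(c+\bar y-b)-\Phi(c+2m_0-b)-2b\varphi(b-c)-2\bar\Phi(c).
$$

*Fixed $c$.* Take $y=b$. As $\epsilon\to0$ and then $b\to\infty$, we have $\Delta\to1-2\bar\Phi(c)>0$. For each $b$, (10) holds when $\epsilon$ is small. This proves the strict inequality in (4).

*Large $c$.* Fix $\eta\in(0,1/2)$ and take

$$
y=(1+\eta)\lambda_c,\qquad b=c+(2-\eta)y,\qquad\epsilon=\frac{y\,\varphi(c+y)}{b\,\varphi((1-\eta)y)}.
$$

Then $\epsilon\to0$, $\bar\mu(c+y)=y$ and $m_0=ye^{-by}$, so (10) holds for large $c$. The first term of $\Delta$ is $\bar\Phi((1-\eta)y)\sim\varphi((1-\eta)y)/((1-\eta)y)$. The other three terms are negligible relative to it, because

$$
\frac{\varphi(b-c)}{\varphi((1-\eta)y)}=c^{-(1-2\eta/3)(1+\eta)^2},\qquad(1-2\eta/3)(1+\eta)^2>1,
$$

and $\bar\Phi(c)$ is smaller than any power of $1/c$.

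Thus $\epsilon\Delta\sim\bar\Phi(c+y)/(1-\eta)$, and (11) gives

$$
P(e(X)>c)-\bar\Phi(c)\ge\Big(\frac{\eta}{1-\eta}-o(1)\Big)\bar\Phi(c+y)=\bar\Phi(c)\,e^{-(1+o(1))cy}.
$$

Letting $\eta\to0$ gives the lower bound in (5).

### B.3 The upper bound in (5)

The idea is to cover $\{e\ge c\}$ by short intervals and to impose the constraint on $\mu$ at their endpoints. Each such constraint is linear in $G$, as in Ignatiadis and Wager (2022).

Fix $\eta\in(0,1)$ and let $y=(1-\eta)\lambda_c$. Let $R=\bar\Phi/\varphi$, which is decreasing. Put

$$
\kappa=\frac{R(c+y+1)}{y+1},\qquad\text{so that }\kappa\le\frac1{c(y+1)}\text{ and }\kappa\sim\frac1{cy}.
$$

For $\ell\in[0,y]$, define

$$
D_\ell(\theta)=P_\theta(c\le X\le c+\ell)-\theta\varphi(c-\theta)-\kappa(\theta-\ell)\varphi(c+\ell-\theta).
$$

**Lemma B.1.** *For all large $c$, uniformly in $\ell\in[0,y]$:*

*(a) $D_\ell(\theta)\le3|\theta|\varphi(c+|\theta|)$ for $\theta\le-1$;*

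*(b) $D_\ell(\theta)\le0$ for $\theta\ge1$;*

*(c) $D_\ell(\theta)\le\bar\Phi(c)$ for all $\theta$.*

*Proof.* Write $D_\ell=B_1-B_2$, where

$$
B_1(\theta)=\bar\Phi(c-\theta)-\theta\varphi(c-\theta),\qquad B_2(\theta)=\varphi(c+\ell-\theta)\{R(c+\ell-\theta)-\kappa(\ell-\theta)\}.
$$

*The range $\theta\le-1$.* Here $B_1\le(1/c+|\theta|)\varphi(c+|\theta|)$. Also

$$
-B_2\le\kappa(\ell+|\theta|)\varphi(c+|\theta|)\le|\theta|\varphi(c+|\theta|)/c.
$$

This proves (a). The bound in (a) decreases in $|\theta|$, and $3\varphi(c+1)\le\bar\Phi(c)$ for large $c$. So (c) holds on this range.

*The range $-1\le\theta\le c$.* Here $R(c+\ell-\theta)\ge\kappa(y+1)\ge\kappa(\ell-\theta)$, so $B_2\ge0$. Since $B_1'(\theta)=-\theta(c-\theta)\varphi(c-\theta)$, the function $B_1$ is maximized on this range at $0$, with value $\bar\Phi(c)$, and it decreases on $[0,c]$. Finally, $B_1(1)\le0$ for $c\ge2$. This gives (b) and (c) on this range.

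*The range $\theta=c+z$ with $z\ge0$.* Both subtracted terms in $D_\ell$ are nonnegative, so it suffices to show that one of them dominates the probability. Let $y_1=1/(\kappa c)\sim y$.

If $z\ge\ell+y_1$, then

$$
P_\theta(c\le X\le c+\ell)\le\frac{\varphi(z-\ell)}{y_1}=\kappa c\,\varphi(z-\ell)\le\kappa(\theta-\ell)\varphi(z-\ell).
$$

Otherwise $z\le y+y_1$, and

$$
P_\theta(c\le X\le c+\ell)=\varphi(z)\int_0^\ell e^{zx-x^2/2}dx\le\varphi(z)\,y\,e^{y^2/2+yy_1}=\varphi(z)\,c^{(1-\eta)^2+o(1)}\le\theta\varphi(z).
$$

In both cases $D_\ell(\theta)\le0$. ∎

Now fix $G$ and $T$, and consider the compact set $F=\{x\in[-T,T]:e(x)\ge c\}$, which we may assume is nonempty. Let $a_1=\min F$. Let $a_{k+1}=\min(F\cap[a_k+y,\infty))$ for as long as this set is nonempty. Let $a_k+\ell_k$ be the largest point of $F\cap[a_k,a_k+y]$. The intervals $[a_k,a_k+\ell_k]$ cover $F$, and their endpoints lie in $F$.

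For $x\in F$, the inequality $\mu(x)\le x-c$ reads

$$
\int(\theta-x+c)\varphi(x-\theta)\,dG(\theta)\le0.
$$

Apply this at $x=a_k$ with weight $1$ and at $x=a_k+\ell_k$ with weight $\kappa$. Summing over $k$ gives

$$
P(X\in F)\le\int\sum_kD_{\ell_k}(\theta-a_k+c)\,dG(\theta).
$$

For fixed $\theta$, the arguments $\theta-a_k+c$ are at least $y$ apart. By lemma B.1, those that are at least $1$ contribute nothing positive. The largest argument below $1$ contributes at most $\bar\Phi(c)$. The $j$th argument after it is at most $1-jy\le-1$, and so contributes at most $3jy\,\varphi(c+jy-1)$. Therefore

$$
P(X\in F)\le\bar\Phi(c)+\varphi(c)\sum_{j\ge1}3jy\,e^{-c(jy-1)}=\bar\Phi(c)\big\{1+e^{-(1+o(1))cy}\big\},
$$

uniformly in $G$ and $T$. Letting $T\to\infty$, and noting that $\eta$ was arbitrary, completes the proof of (5). ∎
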